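# A short proof of the minimum principle for control problems with delays and regular mixed control–state constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K15, 49K21.

*Key words and phrases.* Delays in state and control, mixed control–state constraints, minimum principle, Ekeland's principle, decoupling.

**Abstract**

A direct proof is given of the minimum principle of Göllmann, Kern and Maurer for problems with constant delays and mixed inequality constraints. The state is treated as a second control, and all constraints are collected in one penalty function. Ekeland's principle then leads to a minimization in finite dimensions, from which the necessary conditions are read off. No minimum principle for undelayed problems is used, the delays need not have a rational ratio, and continuously differentiable data suffice. The mixed constraint is assumed to be regular on a compact set containing the graph of the optimal pair.

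The wording of the original preprint needs corrections. In particular, a cost multiplier is required, and the Hamiltonian without the constraint term is minimized over the closure of the strictly feasible control values within the radius of optimality. Examples show that none of the corrections can be omitted.

## 1 Introduction

Time lags enter a control model whenever transport, mixing or growth takes time, and the available control values often depend on the current state. Necessary conditions for such models have a long history. Kharatishvili [13] treated a constant lag in the state, and Halanay [12] lags in both state and control. Guinn [11] cut the trajectory into pieces and stacked them into one undelayed system of higher dimension. Boccia and Vinter [3] trace this device back to Warga. Göllmann, Kern and Maurer [9, Theorem 4.2] used it to obtain a minimum principle with mixed constraints, for a state delay and a control delay with rational ratio. Göllmann and Maurer [10] went on to several delays. Boccia and Vinter [3] allow incommensurate delays and nonsmooth data, but their control sets do not depend on the state.

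Stacking leaves the analytic work to the undelayed principle with mixed constraints, which is itself a substantial theorem; see Milyutin and Osmolovskii [15]. Clarke and de Pinho [5] derive it by nonsmooth analysis, Dmitruk [7] by a change of time, and de Pinho, Ferreira and Smirnov [6] by penalty functions. A complete proof along the route of [9] thus consists of such a derivation, the stacking, and the translation of the result back to the delayed problem.

The first aim of this paper is to replace these three parts by one short argument. We vary the state $x$ as a measurable function, independently of the control $u$, and penalize the defect in the *integrated* state equation. A single needle variation of the pair $(x,u)$ shows that an approximate minimizer minimizes an explicit function on a subset of $\mathbb R^{n+m}$ at almost every time. Differentiating in $x$ gives the adjoint equation, differentiating in $u$ gives the local minimum condition, and comparing values gives the minimum condition. The delays enter through one change of variables in an integral. We never solve or linearize a differential equation, and we need no packets of needles, no fixed point or implicit function theorem, no measurable selection and no nonsmooth calculus. The tools are Ekeland's principle, weak convergence in $\mathcal L^2$, and Gronwall's inequality.

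The second aim is an exact statement. Read literally, Theorem 4.2 of the preprint [9] is false, so we prove it with the corrections listed and justified in Section 5. The result covers weak as well as Pontryagin minima, under the regularity Assumption 3.1. It goes beyond [9] in allowing arbitrary constant delays, $C^1$ data, and positive linear independence in place of linear independence of the active gradients. All references to [9], including the corrections, concern the preprint.

The ingredients have precedents. The variational principle and its use with needle variations are due to Ekeland [8]. Taking the norm of the residuals as penalty function is a standard device; cf. Li and Yong [14]. Penalizing the dynamics goes back to Balakrishnan [2], and working with a free copy of the state is Clarke's decoupling idea [4]. A radius of optimality is used in [5], and regularity on the closure of the graph comes from the Dubovitskii–Milyutin theory. Arutyunov, Karamzin and Pereira [1] restrict the maximum condition to the closure of the regular control values. As a function of the control, the sum (9) below appears in [3]. What is offered here is the combination of these ideas into a short proof.

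Section 2 formulates the problem. Section 3 contains two elementary lemmas, and Section 4 the theorem and its proof. Section 5 compares the statement with that of [9].

## 2 The control problem with delays and mixed constraints

Let $r,s\ge 0$, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. As in [9], the following problem is called (ROCP):

$$\text{Minimize}\quad J(u,x)=g(x(b))+\int_a^b L(t,x(t),x(t-r),u(t),u(t-s))\,dt \tag{1}$$

subject to

$$\dot x(t)=f(t,x(t),x(t-r),u(t),u(t-s))\quad\text{a.e. in }[a,b], \tag{2}$$

$$x=\varphi\ \text{ on }[a-r,a],\qquad u=\psi\ \text{ on }[a-s,a), \tag{3}$$

$$w(x(b))=0, \tag{4}$$

$$C(t,x(t),u(t))\le 0\quad\text{a.e. in }[a,b]. \tag{5}$$

Here $w$ takes values in $\mathbb R^q$, $q\ge0$, and $C$ in $\mathbb R^p$. The functions $g,w$ are of class $C^1$. The functions $L,f,C$ are continuous and have continuous first partial derivatives in all arguments other than $t$. The profiles $\varphi,\psi$ are bounded and measurable. A pair $(u,x)\in\mathcal L^\infty\times\mathcal W^{1,\infty}$ satisfying (2)–(5) is *admissible*.

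Let $0<R\le\infty$. An admissible pair $(\hat u,\hat x)$ is a *minimum of radius $R$* if for every $R'<R$ there is $\delta>0$ such that $J(\hat u,\hat x)\le J(u,x)$ for all admissible pairs with

$$\|u-\hat u\|_\infty\le R',\qquad \|u-\hat u\|_1+\|x-\hat x\|_\infty<\delta .$$

A weak minimum, which is the notion used in [9], is a minimum of some positive radius. The case $R=\infty$ is that of a Pontryagin minimum, and it includes strong and global minima.

We write $y,v$ for the delayed state and control arguments and $*$ for transposition. The Hamiltonian and the augmented Hamiltonian are

$$H(t,x,y,u,v,\lambda_0,\lambda)=\lambda_0L+\lambda^*f,\qquad \mathcal H=H+\mu^*C. \tag{6}$$

Vector norms are Euclidean, $B(x,\rho)$ is an open ball, and the superscript $+$ denotes the componentwise positive part. A set $E\subset\mathbb R$ has measure $|E|$ and indicator function $\chi_E$.

## 3 Regularity of the mixed constraint and needle variations

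A point $(t,x,u)$ with $C(t,x,u)\le0$ is *regular* if, at this point,

$$\mu\ge0,\quad \mu^*C=0,\quad \mu^*C_u=0\qquad\text{imply}\qquad\mu=0 .$$

The rank condition (10) of [9] implies regularity.

**Assumption 3.1 (Regularity.)** There is a compact set $\Gamma$ of regular points such that $(t,\hat x(t),\hat u(t))\in\Gamma$ for a.e. $t\in[a,b]$.

For continuous $\hat u$ this is just regularity along the optimal pair. For piecewise continuous $\hat u$, both one-sided limits have to be included at the jumps. The assumption holds for every admissible pair if all feasible points are regular.

**Lemma 3.2** *Under Assumption 3.1 there is $\gamma>0$ with the following property. If $\rho>0$ is small enough, then for a.e. $t$ and all $x,u$ with $|x-\hat x(t)|\le\rho$ and $|u-\hat u(t)|\le\rho$,*

$$|C^+(t,x,u)^*\,C_u(t,x,u)|\ge3\gamma\,|C^+(t,x,u)|, \tag{7}$$

$$|C(t,x,\hat u(t))-C(t,x,u)-C_u(t,x,u)(\hat u(t)-u)|\le\gamma\rho . \tag{8}$$

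*Proof.* Suppose that (7) fails for all $\gamma,\rho>0$. Then there is a sequence of points approaching $\Gamma$ at which $C^+\ne0$ and along which the unit vectors $e=C^+/|C^+|$ satisfy $e^*C_u\to0$. A subsequence yields a point of $\Gamma$ and a unit vector $e\ge0$ with $e^*C_u=0$ there. If $e_i>0$, then eventually $C_i>0$ along the subsequence, so $C_i=0$ at the limit point. This contradicts regularity. Once $\gamma$ is fixed, (8) holds for small $\rho$ because $C_u$ is uniformly continuous near $\Gamma$. □

Now let $z=(x,u):[a,b]\to\mathbb R^{n+m}$ be any bounded measurable function; $x$ need not be continuous. Extend $x,u$ to $t<a$ by $\varphi,\psi$, and put

$$z[t]=(t,x(t),x(t-r),u(t),u(t-s)).$$

For $E\subset[a,b]$ and $\zeta\in\mathbb R^{n+m}$, let $z^{E,\zeta}$ equal $\zeta$ on $E$ and $z$ elsewhere. Let $D$ be the set $\{0,r,s\}$, so that equal delays are counted once. Given $\lambda_0\in\mathbb R$ and a continuous function $\lambda$, define

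$$h(t,\zeta)=\sum_{\sigma\in D,\ t+\sigma\le b}H\big(z^{\{t\},\zeta}[t+\sigma],\lambda_0,\lambda(t+\sigma)\big). \tag{9}$$

Thus $h$ adds up the values of $H$ in which $z(t)$ occurs, with $z(t)$ replaced by $\zeta$. Its gradient at $\zeta=z(t)$ is

$$G(t):=h_\zeta(t,z(t))=\Big(H_x(t)+\chi_{[a,b-r]}(t)H_y(t+r),\ \ H_u(t)+\chi_{[a,b-s]}(t)H_v(t+s)\Big), \tag{10}$$

where an argument $\tau$ stands for $(z[\tau],\lambda_0,\lambda(\tau))$.

**Lemma 3.3** *Let $E\subset[a,b]$ be measurable, with diameter smaller than the distance between any two distinct elements of $D$. Then*

$$\int_a^b\Big(H(z^{E,\zeta}[\tau],\lambda_0,\lambda(\tau))-H(z[\tau],\lambda_0,\lambda(\tau))\Big)d\tau=\int_E\big(h(t,\zeta)-h(t,z(t))\big)\,dt .$$

*Proof.* The sets $E+\sigma$, $\sigma\in D$, are disjoint, and the left integrand vanishes outside their union. If $\tau=t+\sigma$ with $t\in E$, then $t$ is the only point of $\tau-D$ that lies in $E$. Hence $z^{E,\zeta}[\tau]=z^{\{t\},\zeta}[\tau]$. Substitute $\tau=t+\sigma$ on each set $(E+\sigma)\cap[a,b]$ and add. □

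We shall use two general results in the following form.

*Ekeland's principle* [8]. Let $\Phi\ge0$ be continuous on a complete metric space $(Z,d)$, let $\varepsilon>0$, and let $\Phi(\hat z)\le\varepsilon^2$. Then there is $\bar z\in Z$ with $d(\bar z,\hat z)\le\varepsilon$ and $\Phi(z)\ge\Phi(\bar z)-\varepsilon\, d(z,\bar z)$ for all $z\in Z$.

*Mazur's lemma.* If $v_k\to v$ weakly in $\mathcal L^2$, there are convex combinations $\tilde v_k$ of $v_k,v_{k+1},\dots$ with $\tilde v_k\to v$ almost everywhere.

## 4 Necessary optimality conditions for the delayed problem

**Theorem 4.1 (Minimum principle for (ROCP).)** *Let $r,s\ge0$ be arbitrary, and let $(\hat u,\hat x)$ be a minimum of radius $R\in(0,\infty]$ which satisfies Assumption 3.1. Then there are $\hat\lambda_0\ge0$ and $\hat\nu\in\mathbb R^q$, not both zero, and functions $\hat\lambda\in\mathcal W^{1,\infty}([a,b],\mathbb R^n)$ and $\hat\mu\in\mathcal L^\infty([a,b],\mathbb R^p)$ for which (i)–(v) hold at a.e. $t\in[a,b]$. Here $\hat{\mathcal H}$ and $\hat h$ are formed from (6) and (9) with $\hat z=(\hat x,\hat u)$ and these multipliers.*

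*(i) Adjoint equation:*

$$\dot{\hat\lambda}(t)^*=-\hat{\mathcal H}_x(t)-\chi_{[a,b-r]}(t)\,\hat{\mathcal H}_y(t+r).$$

*(ii) Transversality condition:*

$$\hat\lambda(b)^*=\hat\lambda_0\,g_x(\hat x(b))+\hat\nu^*w_x(\hat x(b)).$$

*(iii) Minimum condition:*

$$\hat h(t,\hat x(t),\hat u(t))\le\hat h(t,\hat x(t),u)$$

*for all $u$ in the closure of*

$$\Omega(t)=\{u\in\mathbb R^m:\ |u-\hat u(t)|<R,\ \ C_i(t,\hat x(t),u)<0\ \text{ for all } i\}.$$

*(iv) Sign and complementarity:*

$$\hat\mu(t)\ge0,\qquad\hat\mu_i(t)\,C_i(t,\hat x(t),\hat u(t))=0\quad(i=1,\dots,p).$$

*(v) Local minimum condition:*

$$\hat{\mathcal H}_u(t)+\chi_{[a,b-s]}(t)\,\hat{\mathcal H}_v(t+s)=0 .$$

*If there is no terminal constraint ($q=0$), one can take $\hat\lambda_0=1$.*

For $s>0$, the function minimized in (iii) is, up to terms independent of $u$, the familiar sum

$$\begin{aligned}&H(t,\hat x(t),\hat x(t-r),u,\hat u(t-s),\hat\lambda_0,\hat\lambda(t))\\&\quad+\chi_{[a,b-s]}(t)\,H(t+s,\hat x(t+s),\hat x(t+s-r),\hat u(t+s),u,\hat\lambda_0,\hat\lambda(t+s)).\end{aligned} \tag{11}$$

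For $s=0$ it is $H$ with $u$ in both control arguments.

The closure of $\Omega(t)$ contains every $u$ with $|u-\hat u(t)|<R$ for which $(t,\hat x(t),u)$ is regular. Indeed, the convex hull of the active gradients $(C_i)_u$ then misses the origin. So some direction $d$ has $(C_i)_ud<0$ for all active $i$, and $u+\theta d\in\Omega(t)$ for small $\theta>0$. In particular, if $R=\infty$ and all feasible points are regular, (iii) holds for all $u$ with $C(t,\hat x(t),u)\le0$.

*Proof of Theorem 4.1.* Fix $\gamma$ and $\rho<R$ as in Lemma 3.2, and finite numbers $R_k\in[\rho,R)$ with $R_k\to R$.

**Step 1: Penalization.** For each $k\ge1$, use uniform continuity to choose $\rho_k\in(0,\rho/k]$ such that, for a.e. $t$,

$$|C(t,x,u)-C(t,\hat x(t),u)|\le\gamma\rho/k\qquad\text{if } |x-\hat x(t)|\le\rho_k,\ \ |u-\hat u(t)|\le R_k. \tag{12}$$

We admit control values that are either close to $\hat u(t)$ or feasible with a margin. Define the open sets

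$$V_k(t)=\{u\in B(\hat u(t),R_k):\ C_i(t,\hat x(t),u)<-\gamma\rho/k\ \text{ for all } i\},$$

$$O_k(t)=B(\hat x(t),\rho_k)\times\big(B(\hat u(t),\rho)\cup V_k(t)\big),$$

and let $S_k(t)$ be the closure of $O_k(t)$. By (12),

$$C(t,x,u)\le0\qquad\text{if } |x-\hat x(t)|\le\rho_k,\ \ u\in\overline{V_k(t)}. \tag{13}$$

Let $Z_k$ be the set of measurable $z=(x,u)$ with $z(t)\in S_k(t)$ a.e. It contains $\hat z$, is uniformly bounded, and is complete in the $\mathcal L^1$ metric. For $z\in Z_k$ and $\varepsilon_k>0$ put

$$X_z(t)=\varphi(a)+\int_a^tf(z[\tau])\,d\tau,\qquad I(z)=g(X_z(b))+\int_a^bL(z[\tau])\,d\tau-J(\hat u,\hat x)+\varepsilon_k^2,$$

$$\Phi(z)=\Big((I(z)^+)^2+|w(X_z(b))|^2+\|X_z-x\|_2^2+\|C^+(\cdot,z)\|_2^2\Big)^{1/2}.$$

By bounded convergence, $z\mapsto F(z[\cdot])$ is continuous from $Z_k$ to $\mathcal L^2$ for every continuous $F$. Hence $\Phi$ is continuous, and so is $z\mapsto X_z$ in the uniform norm. Since $\Phi(\hat z)=\varepsilon_k^2$, Ekeland's principle gives $z_k=(x_k,u_k)\in Z_k$ with

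$$\|z_k-\hat z\|_1\le\varepsilon_k,\qquad\Phi(z)\ge\Phi(z_k)-\varepsilon_k\|z-z_k\|_1\quad\text{for all }z\in Z_k. \tag{14}$$

Write $X_k=X_{z_k}$ and $c_k=\Phi(z_k)$, and let $F$ now be the array of the partial derivatives of $L,f$ in $x,y,u,v$. The space $Z_k$ does not depend on $\varepsilon_k$. We can therefore take $\varepsilon_k\le2^{-k}\rho_k$ so small that

$$\|X_k-\hat x\|_\infty\le\rho_k,\qquad\|F(z_k[\cdot])-F(\hat z[\cdot])\|_2\le1/k,\qquad c_k>0. \tag{15}$$

The first two properties follow from continuity. If $c_k=0$, then $x_k=X_k$ a.e., and $(u_k,X_k)$ is an admissible pair with $\|u_k-\hat u\|_\infty\le R_k$ and cost at most $J(\hat u,\hat x)-\varepsilon_k^2$. Optimality excludes this for small $\varepsilon_k$.

The approximate multipliers are the normalized residuals

$$\lambda_{0,k}=\frac{I(z_k)^+}{c_k},\qquad\nu_k=\frac{w(X_k(b))}{c_k},\qquad\eta_k=\frac{X_k-x_k}{c_k},\qquad\mu_k=\frac{C^+(\cdot,z_k)}{c_k}.$$

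They satisfy

$$\lambda_{0,k}^2+|\nu_k|^2+\|\eta_k\|_2^2+\|\mu_k\|_2^2=1. \tag{16}$$

Define

$$\lambda_k(t)^*=\lambda_{0,k}\,g_x(X_k(b))+\nu_k^*w_x(X_k(b))+\int_t^b\eta_k(\tau)^*\,d\tau, \tag{17}$$

and form $h_k$ and $G_k$ from (9) and (10) with $z_k,\lambda_{0,k},\lambda_k$.

**Step 2: A pointwise minimization.** Put

$$P_k(t,x,u)=\frac{|X_k(t)-x|^2+|C^+(t,x,u)|^2}{2c_k},\qquad Q_k(t,\zeta)=h_k(t,\zeta)+P_k(t,\zeta)+\varepsilon_k|\zeta-z_k(t)| .$$

We claim that, for a.e. $t$,

$$z_k(t)\ \text{ minimizes }\ Q_k(t,\cdot)\ \text{ on }\ S_k(t). \tag{18}$$

Fix $k$ and $\zeta\in\mathbb Q^{n+m}$. Let $E$ be a set of positive measure and small diameter on which $\zeta\in O_k(t)$, and let $z=(x,u)=z_k^{E,\zeta}\in Z_k$. Denote by $\Delta$ the increment of a quantity when $z_k$ is replaced by $z$.

The functions $\Delta L$ and $\Delta f$ are bounded independently of $E$ and vanish outside a set of measure at most $3|E|$. Thus $\|\Delta X\|_\infty$ and $\Delta I$ are $O(|E|)$. Moreover,

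$$|X_z-x|^2=|X_k-x|^2+2(X_k-x)^*\Delta X+|\Delta X|^2,$$

where $X_k-x$ is bounded and equals $c_k\eta_k$ outside $E$. Since $g$, $w$ and $\alpha\mapsto(\alpha^+)^2$ are of class $C^1$, we obtain, as $|E|\to0$,

$$\begin{aligned}\frac{\Delta(\Phi^2)}{2c_k}={}&\lambda_{0,k}\int_a^b\Delta L\,dt+\lambda_k(b)^*\Delta X(b)+\int_a^b\eta_k^*\,\Delta X\,dt\\&+\int_E\big(P_k(t,\zeta)-P_k(t,z_k(t))\big)\,dt+o(|E|).\end{aligned}$$

Insert $\Delta X(t)=\int_a^t\Delta f\,d\tau$. By Fubini's theorem and (17), the first three terms add up to $\int_a^b(\lambda_{0,k}\Delta L+\lambda_k^*\Delta f)\,dt$, to which Lemma 3.3 applies. Since $\Delta\Phi\le\Delta(\Phi^2)/(2c_k)$, inequality (14) gives

$$0\le\int_E\big(Q_k(t,\zeta)-Q_k(t,z_k(t))\big)\,dt+o(|E|).$$

Suppose the integrand were below a negative constant on a subset of $\{t:\zeta\in O_k(t)\}$ of positive measure. Intersecting that subset with short intervals would give sets $E$ that violate this inequality. Hence, for a.e. $t$, we have $Q_k(t,\zeta)\ge Q_k(t,z_k(t))$ for all rational $\zeta\in O_k(t)$. These points are dense in $S_k(t)$, and (18) follows.

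**Step 3: A bound for the multipliers.** Fix $t$ outside the exceptional null sets and omit it from the notation. Derivatives of $C$ are taken at $z_k$. The gradient of $h_k+P_k$ at $z_k$ is

$$N_k=G_k+\mu_k^*C_\zeta-(\eta_k^*,0),\qquad\text{where } C_\zeta=(C_x,C_u).$$

By (18),

$$N_k\,(\zeta-z_k)\ge-\varepsilon_k|\zeta-z_k|\qquad\text{whenever the segment } [z_k,\zeta] \text{ lies in } S_k. \tag{19}$$

Suppose that $\mu_k\ne0$. Then $|u_k-\hat u|\le\rho$ by (13). Since $\mu_k^*C(\hat x,\hat u)\le0\le\mu_k^*C(x_k,u_k)$, the estimates (8) and (12) give

$$\mu_k^*C_u\,(\hat u-u_k)\le\mu_k^*\big(C(x_k,\hat u)-C(x_k,u_k)\big)+\gamma\rho|\mu_k|\le2\gamma\rho|\mu_k| .$$

By (7) there is a unit vector $e$ with $\mu_k^*C_u\,e\le-3\gamma|\mu_k|$. The point $u=\hat u+\rho e$ therefore satisfies

$$\mu_k^*C_u\,(u-u_k)\le-\gamma\rho|\mu_k|,\qquad|u-u_k|\le2\rho .$$

Both $u$ and $u_k$ lie in the closed ball of radius $\rho$ about $\hat u$, so (19) applies to $\zeta=(x_k,u)$. It yields

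$$|\mu_k|\le\tfrac2\gamma\,(|G_k|+\varepsilon_k).$$

Whether or not $\mu_k$ vanishes, (15) allows the choice $\zeta=(X_k,u_k)=z_k+(c_k\eta_k,0)$ in (19). This yields

$$|\eta_k|\le|G_k|+\varepsilon_k+|\mu_k^*C_x| .$$

When $\mu_k\neq0$, the point $z_k$ lies in the fixed neighborhood of Lemma 3.2, where $C_x$ is bounded. Hence there is a constant $K$, independent of $k$ and $t$, with

$$|\eta_k(t)|+|\mu_k(t)|\le K\,(|G_k(t)|+\varepsilon_k)\qquad\text{a.e.} \tag{20}$$

**Step 4: Passage to the limit.** By (16) we may pass to a subsequence along which $(\lambda_{0,k},\nu_k)\to(\hat\lambda_0,\hat\nu)$ and $(\eta_k,\mu_k)\to(\hat\eta,\hat\mu)$ weakly in $\mathcal L^2$. Clearly $\hat\lambda_0\ge0$. The functions $\lambda_k$ are equicontinuous by (16), and so they converge uniformly to the function $\hat\lambda$ determined by (ii) and $\dot{\hat\lambda}=-\hat\eta$. Let $\hat G$ be the gradient (10) belonging to $\hat h$. By (15), $G_k\to\hat G$ in $\mathcal L^2$.

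Since $\sum_k\|z_k-\hat z\|_1/\rho_k<\infty$, we have $|z_k(t)-\hat z(t)|/\rho_k\to0$ a.e. Thus, for a.e. $t$, the points $z_k(t)$ tend to $\hat z(t)$ and eventually lie in the open set $O_k(t)$, in which case (19) gives $|N_k(t)|\le\varepsilon_k$. After discarding finitely many translates of a null set, we also have $G_k(t)\to\hat G(t)$, and $h_k(t,\cdot)\to\hat h(t,\cdot)$ locally uniformly. Consequently, for a.e. $t$,

$$\begin{gathered}\limsup_{k\to\infty}\big(|\eta_k(t)|+|\mu_k(t)|\big)\le K|\hat G(t)|,\\ \hat G(t)+\mu_k(t)^*C_\zeta(t,\hat z(t))-(\eta_k(t)^*,0)\to0,\\ \mu_k(t)\ge0,\qquad\mu_k(t)^*C(t,\hat z(t))=0\quad\text{for large }k.\end{gathered}$$

The first line comes from (20), and the second from the first and $N_k(t)\to0$. The third holds because a constraint that is inactive at $\hat z(t)$ is eventually inactive at $z_k(t)$.

All three lines remain true for the convex combinations of $(\eta_k,\mu_k)$ given by Mazur's lemma. In the limit we get (iv) and

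$$|\hat\eta|+|\hat\mu|\le K|\hat G|,\qquad\hat G+\hat\mu^*C_\zeta(\cdot,\hat z)=(\hat\eta^*,0)\qquad\text{a.e.} \tag{21}$$

Since $\hat G$ is bounded, $\hat\mu\in\mathcal L^\infty$ and $\hat\lambda\in\mathcal W^{1,\infty}$. By (10), the two components of the equation in (21) are (i) and (v).

Next let $u\in\Omega(t)$. For large $k$ we have $u\in V_k(t)$. Then $(x_k(t),u)\in S_k(t)$, and $P_k(t,x_k(t),u)\le P_k(t,z_k(t))$ by (13). So (18) gives

$$h_k(t,z_k(t))\le h_k(t,x_k(t),u)+\varepsilon_k|u-u_k(t)| .$$

Letting $k\to\infty$ proves (iii) on $\Omega(t)$, and by continuity on its closure.

Finally, suppose that $\hat\lambda_0=0$ and $\hat\nu=0$. Then $\hat\lambda(b)=0$. By (10) and (21), the function $M(t)=\max_{[t,b]}|\hat\lambda|$ satisfies $M(t)\le K'\int_t^bM(\tau)\,d\tau$ for some constant $K'$. Gronwall's inequality gives $\hat\lambda=0$, hence $\hat G=0$. Then $G_k\to0$ in $\mathcal L^2$, and by (20) all four terms in (16) tend to zero. This is a contradiction. If $q=0$, it follows that $\hat\lambda_0>0$, and we divide all multipliers by $\hat\lambda_0$. □

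**Remark:** The proof uses no arithmetic relation between $r$, $s$ and $b-a$. It applies equally to any finite number of constant delays in $L$ and $f$. One adds them to $D$ and obtains one term in (10) for each delayed argument.

## 5 Analytical examples

Theorem 4.1 differs from the wording of [9, Theorem 4.2] by six corrections. Each example below shows that the theorem becomes false if one of them is withdrawn.

Throughout, $[a,b]=[0,1]$, $n=1$, $g=0$, $\varphi=0$, $\psi=0$, and the optimal pair is $(\hat u,\hat x)=(0,0)$. Constraints that are not mentioned are absent, so $\hat\lambda_0=1$ in Examples 2–6. In Examples 1–5 the delayed arguments do not occur, and one may take $r=s=1/2$.

**Example 1 (The cost multiplier may vanish.)** In [9], $\hat\lambda_0=1$. Let $f=u^2$, $L=u$ and $w(x)=x$. The zero pair is the only admissible one. The function $\hat\lambda_0u+\hat\lambda(t)u^2$ has a local minimum at $u=0$ only if $\hat\lambda_0=0$.

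**Example 2 (The radius is needed.)** In [9], a global minimum condition is asserted at a weak minimum. For $f=0$ and $L=u^2-u^3$, the zero pair is a weak minimum. But $H=u^2-u^3$ is negative at $u=2$.

**Example 3 (Not every feasible value can be compared.)** In [9], all $u$ with $C(t,\hat x(t),u)\le0$ are admitted. Let

$$f=u,\qquad L=-u,\qquad C=u\,\big((u-1)^2+x\big).$$

Where $x>0$, the constraint forces $\dot x\le0$. So every admissible state satisfies $x\le0$, and the zero pair is a global minimum of $J=-x(1)$. Along it $C_u=1$ and $C_x=0$. Hence Assumption 3.1 holds, $\hat\lambda=0$, and $H=-u$. The minimum condition fails at the feasible but irregular value $u=1$.

**Example 4 (The minimum condition concerns $H$.)** In [9], it is written for $\mathcal H$. Let $m=2$ and

$$f=u_2,\qquad L=(x-u_1)e^{u_1}+u_2^2,\qquad C=u_1-x .$$

Every feasible point is regular and has $L\ge0$, so the zero pair is a global minimum. Minimization in $u_2$ forces $\hat\lambda=0$, and then (i) forces $\hat\mu=1$. At $x=0$ and $u_2=0$ this gives $\mathcal H=u_1(1-e^{u_1})$, which is negative for the feasible values $u_1<0$.

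**Example 5 (Regularity at each single time is not enough.)** In [9], the rank condition is imposed pointwise. Let

$$f=u,\qquad L=-u,\qquad C=x+t-1+u^2-u^4 .$$

Admissible pairs with $|u|\le1$ satisfy $x(t)\le1-t$. Thus $J=-x(1)\ge0$, and the zero pair is a weak minimum. The constraint is inactive for $t<1$, and also for $t=1$ if we choose the representative with $\hat u(1)=2$. So the rank condition holds at every time. However, (iv), (i) and (ii) give $\hat\mu=0$ and $\hat\lambda=0$, and $H=-u$ has no local minimum.

**Example 6 (The case $s=0$.)** In [9], the two-term form of the minimum condition is also used for $s=0$. Let $r=1/2$, $s=0$, $f=0$ and $L=3uv-u^2-v^2$. Then $J=\int_0^1u^2\,dt$ is minimized by the zero pair, while the sum (11) equals $-2u^2$.

**Remark:** Under additional hypotheses the literal conclusion of [9] follows from Theorem 4.1. Suppose that $s>0$, that $\hat\lambda_0>0$ (for instance because $q=0$), and that

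$$u\mapsto\hat h(t,\hat x(t),u)+\hat\mu(t)^*C(t,\hat x(t),u)$$

is convex. By (v), $\hat u(t)$ minimizes this function on $\mathbb R^m$. After division by $\hat\lambda_0$, this gives inequality (20) of [9], even at a weak minimum.

## 6 Conclusion

For $C^1$ data, arbitrary constant delays and a mixed constraint satisfying Assumption 3.1, the corrected minimum principle follows from the pointwise minimization (18) and the bound (20). Treating the state as a free variable removes the need for a perturbation analysis of the delay equation, and Lemma 3.3 replaces the passage to an undelayed problem. The argument does not cover pure state constraints, for which (7) fails. Nor does it address nonsmooth data or the integral Weierstrass condition, which Boccia and Vinter [3] treat for problems without mixed constraints.
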